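\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{Boundary controllability of coupled degenerate/singular parabolic equations by finite differences in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the boundary controllability theorems of Allal, Hajjaj, Salhi and Sbai. The system consists of weakly degenerate parabolic equations on an interval, with a subcritical or critical Hardy potential, a constant coupling matrix and one Dirichlet control at the regular endpoint. Under the Kalman rank condition, approximate and null controllability are both equivalent to a non-resonance condition, and when it holds the null-control cost is at most $Ce^{C/T}$. The proof isolates each mode by a finite product of two-point differences in time, whose cost is bounded by a Riemann sum. It uses neither biorthogonal families nor entire functions, and applies to any number of equations.
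\end{abstract}

\section{Introduction}

We consider $d\ge1$ coupled equations, driven by one scalar control $v$:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-(x^\alpha y_x)_x-\dfrac{\mu}{x^{2-\alpha}}\,y=Ay, & (t,x)\in Q:=(0,T)\times(0,1),\\[1mm]
y(t,0)=0,\quad y(t,1)=Bv(t), & t\in(0,T),\\[1mm]
y(0,x)=y_0(x), & x\in(0,1).
\end{array}\right.
\end{equation}
Throughout the paper, $0\le\alpha<1$, $\mu\le\mu(\alpha):=(1-\alpha)^2/4$, and $A\in\R^{d\times d}$ and $B\in\R^d$ satisfy
\begin{equation}\label{kalman}
\operatorname{rank}\,[B\,|\,AB\,|\cdots|\,A^{d-1}B]=d.
\end{equation}
Let $\theta_1,\dots,\theta_d\in\C$ be the eigenvalues of $A$, repeated according to algebraic multiplicity. Let $0<\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues of $-\partial_x(x^\alpha\partial_x)-\mu x^{\alpha-2}$. The non-resonance condition is
\begin{equation}\label{nonres}
\lambda_n-\lambda_k\ne\theta_i-\theta_j\qquad\text{for all } n\ne k\text{ and all } i,j.
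\end{equation}

For $\alpha=\mu=0$, this condition was identified by Fern\'andez-Cara, Gonz\'alez-Burgos and de Teresa \cite{FGT} for two equations, and larger systems were treated in \cite{ABGT}. The cost bound $Ce^{C/T}$ in that case is due to Benabdallah, Boyer, Gonz\'alez-Burgos and Olive \cite{BBGO}. The scalar degenerate/singular equation was studied in \cite{BHV}. Allal, Hajjaj, Salhi and Sbai \cite{AHSS} then considered \eqref{sys} with $d=2$. More recently, Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT} obtained the cost $Ce^{C/T}$ for degenerate systems of any size with $\mu=0$, controlled at the degenerate endpoint. All these works use the moment method of Fattorini and Russell \cite{FR}.

The state space is $X:=H^{-1,\mu}_\alpha(0,1)^d$, which is described in Section~\ref{sec-prel}.

\begin{definition}
System \eqref{sys} is \emph{approximately controllable} at time $T$ if, for each $y_0\in X$, the states $y(T)$ obtained with $v\in L^2(0,T)$ are dense in $X$. It is \emph{null controllable} at time $T$ if, for each $y_0\in X$, one of these states is $0$.
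\end{definition}

Under the standing assumptions, we prove that each of these properties is equivalent to \eqref{nonres}, and that the null-control cost is then at most $Ce^{C/T}$ (Theorems~\ref{thm-approx} and~\ref{thm-null}). For $d=2$ this contains Theorems 4.1 and 5.1 of \cite{AHSS}, where the cost is stated as $Ce^{CT+C/T}$. Our contribution is the proof.

In \cite{AHSS}, the cost comes from a theorem of \cite{BBGO} on biorthogonal families. That theorem is proved with an infinite product, a multiplier and the Paley--Wiener theorem; see \cite{Boyer,GO} for later versions. To apply it one must order the spectrum of the system and check six hypotheses, including a two-sided bound on the counting function. This is done separately for real, complex and double eigenvalues of $A$, and one also needs Riesz bases of eigenfunctions. We replace all of this by the following estimate, which we prove from scratch. A star denotes transposition.

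\begin{theorem}\label{thm-coef}
Assume \eqref{kalman}. Let $(\lambda_n)_{n\ge1}$ be any positive sequence such that, for some $\rho>0$,
\begin{equation}\label{gap}
|\lambda_k-\lambda_n+\theta_i-\theta_j|\ge\rho\,(k-n)^2\qquad\text{for all } n\ne k\text{ and all } i,j.
\end{equation}
There are $C_0,\tau_0>0$, depending only on $A$, $B$ and $\rho$, such that every finite sum
\begin{equation}\label{fa}
f_a(t)=\sum_{k\ge1}e^{-\lambda_kt}B^*e^{tA^*}a_k,\qquad a_k\in\R^d,
\end{equation}
satisfies
\begin{equation}\label{coef}
|a_n|\le e^{C_0/\tau+\lambda_n\tau}\,\|f_a\|_{L^2(0,\tau)}\qquad\text{for all } n\ge1,\quad 0<\tau\le\tau_0 .
\end{equation}
\end{theorem}

The idea is that the difference $u(t+h)-e^{h\sigma}u(t)$ annihilates $e^{\sigma t}$ and uses only an amount $h$ of time. We remove every mode $k\ne n$ in this way, with the step
\[
h_k=\eps^2(1+\eps|k-n|)^{-4/3}.
\]
The total time used is $O(\eps)$. The logarithm of the loss on the $n$-th mode is bounded by a Riemann sum of mesh $\eps$ for a fixed integrable function, and is therefore $O(1/\eps)$. The Cayley--Hamilton theorem makes this work for any $A$, diagonalizable or not.

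The ingredients have classical antecedents. Haraux \cite{Haraux} removes one exponential at a time by an averaged translation, in order to add finitely many frequencies to Ingham's inequality. Cancelling a mode with two impulses is the principle of posicast control and input shaping \cite{Smith,SS}. Convolutions with summable steps are the usual way to build compactly supported functions with controlled derivatives \cite[Section 1.3]{Hor}. We are not aware of an earlier use of two-point differences alone to obtain the cost $e^{C/T}$.

Section~\ref{sec-prel} reduces \eqref{sys} to a sequence of ordinary differential equations. In Section~\ref{sec-spec} we check \eqref{gap} and prove Theorem~\ref{thm-coef}. Approximate and null controllability are deduced in Sections~\ref{sec-approx} and~\ref{sec-null}.

\section{Preliminary results}\label{sec-prel}

The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm and the associated matrix norm. We write $\xi\cdot\eta=\xi^*\eta$, without conjugation, also for complex vectors.

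\subsection{Functional framework}

As usual, $H^{1,\mu}_{\alpha,0}(0,1)\subset L^2(0,1)$ is the completion of $C_c^\infty(0,1)$ for the norm
\[
\Big(\int_0^1\big(x^\alpha u_x^2-\mu x^{\alpha-2}u^2\big)\,dx\Big)^{1/2},
\]
and $H^{-1,\mu}_\alpha(0,1)$ is its dual with pivot space $L^2(0,1)$. Let $P=-\partial_x(x^\alpha\partial_x)-\mu x^{\alpha-2}$ be the self-adjoint operator associated with this quadratic form.

We quote two standard facts. Put $\kappa=1-\alpha/2$ and $\nu=\kappa^{-1}\sqrt{\mu(\alpha)-\mu}$, and let $j_{\nu,1}<j_{\nu,2}<\cdots$ be the positive zeros of the Bessel function $J_\nu$. First, the eigenvalues of $P$ and an orthonormal basis of eigenfunctions are given by
\[
\lambda_n=\kappa^2j_{\nu,n}^2,\qquad
\Phi_n(x)=\frac{\sqrt{2\kappa}}{J_\nu'(j_{\nu,n})}\,x^{\frac{1-\alpha}2}J_\nu(j_{\nu,n}x^\kappa),
\]
see \cite[Proposition 3.1]{BHV}. Second, by \cite[Section 15.53]{Watson},
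\begin{equation}\label{mcmahon}
j_{\nu,n}=\Big(n+\frac\nu2-\frac14\Big)\pi+O(1/n).
\end{equation}
In particular,
\[
\beta_n:=\Phi_n'(1)=\sqrt{2\kappa\lambda_n}\qquad\text{and}\qquad\sum_{n\ge1}\lambda_n^{-1}<\infty .
\]
We call $z_n=\beta_n^{-1}\langle y,\Phi_n\rangle\in\R^d$ the \emph{coordinates} of $y\in X$. Thus
\begin{equation}\label{norm}
y=\sum_{n\ge1}\beta_nz_n\Phi_n,\qquad
\|y\|_X^2=\sum_{n\ge1}\lambda_n^{-1}|\langle y,\Phi_n\rangle|^2=2\kappa\sum_{n\ge1}|z_n|^2 .
\end{equation}

\subsection{Well-posedness}

We use the same notion of solution as \cite{AHSS}. For $g\in L^2(Q)^d$, let $\varphi$ solve
\[
-\varphi_t+P\varphi=A^*\varphi+g,\qquad\varphi(T)=0.
\]
By standard parabolic theory, $\varphi$ depends continuously on $g$ as an element of $C([0,T];H^{1,\mu}_{\alpha,0}(0,1)^d)\cap L^2(0,T;D(P)^d)$. Moreover, $D(P)$ embeds in $H^2(\frac12,1)$ by restriction. Hence the right-hand side of \eqref{transp} below is continuous in $g$.

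\begin{definition}
Given $y_0\in X$ and $v\in L^2(0,T)$, a function $y\in L^2(Q)^d$ solves \eqref{sys} \emph{by transposition} if, for all $g\in L^2(Q)^d$,
\begin{equation}\label{transp}
\iint_Q y\cdot g\,dx\,dt=\langle y_0,\varphi(0)\rangle-\int_0^TB^*\varphi_x(t,1)\,v(t)\,dt .
\end{equation}
\end{definition}

\begin{proposition}
Let $y_0\in X$ have coordinates $z_n^0$, let $v\in L^2(0,T)$, and put $A_n=A-\lambda_nI$. There is a unique solution by transposition. It belongs to $C([0,T];X)$, and its coordinates satisfy
\begin{equation}\label{ode}
z_n'=A_nz_n-Bv,\qquad z_n(0)=z_n^0 .
\end{equation}
\end{proposition}

\begin{proof}
Uniqueness is clear from \eqref{transp}. Define $z_n$ by \eqref{ode}. Since $\|e^{tA_n}\|\le e^{t\|A\|}e^{-\lambda_nt}$, Duhamel's formula and the Cauchy--Schwarz and Young inequalities give
\[
\sup_{[0,T]}|z_n|+\sqrt{\lambda_n}\,\|z_n\|_{L^2(0,T)}\le C_T\big(|z_n^0|+\lambda_n^{-1/2}\|v\|_{L^2(0,T)}\big).
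\]
The right-hand side is square summable. So $y=\sum\beta_nz_n\Phi_n$ converges in $C([0,T];X)$ and in $L^2(Q)^d$.

If $g=G(t)\Phi_n$, then $\varphi=\phi(t)\Phi_n$, where $-\phi'=A_n^*\phi+G$ and $\phi(T)=0$. An integration by parts gives
\[
\int_0^Tz_n\cdot G\,dt=z_n^0\cdot\phi(0)-\int_0^TB^*\phi\,v\,dt .
\]
Multiplied by $\beta_n$, this is \eqref{transp}. Such functions $g$ span a dense subspace of $L^2(Q)^d$, so \eqref{transp} holds for all $g$.
\end{proof}

\subsection{Duality}

Below, $a=(a_n)$ always denotes a finitely supported sequence in $\R^d$, and $f_a$ is given by \eqref{fa}.

\begin{lemma}\label{lem-dual}
Let $y_0,y_1\in X$ have coordinates $z_n^0$ and $z_n^1$. Suppose that
\begin{equation}\label{dual}
\Big|\sum_na_n\cdot\big(e^{TA_n}z_n^0-z_n^1\big)\Big|\le R\,\|f_a\|_{L^2(0,T)}\qquad\text{for all } a .
\end{equation}
Then there is a control with $\|v\|_{L^2(0,T)}\le R$ for which $y(T)=y_1$.
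\end{lemma}

\begin{proof}
By \eqref{dual}, the sum on its left is a well-defined linear functional of $f_a$, of norm at most $R$. The Hahn--Banach and Riesz theorems give $v$ with $\|v\|_{L^2(0,T)}\le R$ such that this sum equals $\int_0^Tf_a(t)v(T-t)\,dt$ for all $a$. By \eqref{ode},
\[
\sum_na_n\cdot z_n(T)=\sum_na_n\cdot e^{TA_n}z_n^0-\int_0^Tf_a(t)v(T-t)\,dt=\sum_na_n\cdot z_n^1 .
\]
Since $a$ is arbitrary, $y(T)=y_1$.
\end{proof}

\section{Spectral analysis}\label{sec-spec}

\subsection{Separation of the eigenvalues}

\begin{lemma}\label{lem-gap}
If \eqref{nonres} holds, the eigenvalues of $P$ satisfy \eqref{gap} for some $\rho>0$.
\end{lemma}

\begin{proof}
Put $\lambda_0=0$. The differences $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}$ are positive and tend to $\kappa\pi$ by \eqref{mcmahon}. They are thus bounded below by some $\gamma>0$, and
\[
|\lambda_k-\lambda_n|\ge\gamma^2|k-n|(k+n).
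\]
Since $|\theta_i-\theta_j|\le2\|A\|$, this gives \eqref{gap} with $\rho=\gamma^2/2$ whenever $k\ne n$ and $\gamma^2(k+n)\ge4\|A\|$. For the finitely many remaining pairs $k\ne n$, the left-hand side of \eqref{gap} is nonzero by \eqref{nonres}, and it suffices to decrease $\rho$.
\end{proof}

\subsection{Isolating one mode}

We need two elementary inequalities. The first measures the effect of one difference on the mode that we keep.

\begin{lemma}\label{lem-two}
If $u,w\in\C$ are distinct and $|\operatorname{Im}(u-w)|\le\pi$, then $e^u\ne e^w$ and
\[
\frac{1+|e^w|}{|e^u-e^w|}\le e^{|u|}\Big(1+\frac{\pi^2}{|u-w|^2}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $(u-w)/2=p+iq$ with $p,q$ real, so that $|q|\le\pi/2$. Then
\[
S:=|\sinh(p+iq)|^2=\sinh^2p+\sin^2q\ge\frac4{\pi^2}(p^2+q^2)=\frac{|u-w|^2}{\pi^2}.
\]
Factoring out $e^{(u+w)/2}$, we get
\[
\Big(\frac{|e^u|+|e^w|}{|e^u-e^w|}\Big)^2=\frac{\cosh^2p}{S}\le1+\frac1S .
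\]
Finally, $1+|e^w|\le e^{|u|}(|e^u|+|e^w|)$.
\end{proof}

The second is the classical small-time form of the Kalman criterion; compare \cite{Seidman}.

\begin{lemma}\label{lem-kalman}
Assume \eqref{kalman}. There are $c>0$ and $\eps_0\in(0,1]$ such that
\[
\|B^*e^{tA^*}b\|_{L^2(0,\eps)}\ge c\,\eps^{d-1/2}|b|\qquad\text{for all } b\in\C^d,\quad 0<\eps\le\eps_0 .
\]
\end{lemma}

\begin{proof}
For $0\le t\le1$ we have $B^*e^{tA^*}b=\sum_{m<d}p_mt^m+O(t^d|b|)$, where $p_m=(A^mB)\cdot b/m!$. By \eqref{kalman}, $\max_m|p_m|\ge c_1|b|$. All norms on polynomials of degree less than $d$ are equivalent. After rescaling $t$, the polynomial part therefore has $L^2(0,\eps)$ norm at least
\[
c_2\,\eps^{1/2}\max_m\eps^m|p_m|\ge c_1c_2\,\eps^{d-1/2}|b| .
\]
The remainder has norm $O(\eps^{d+1/2}|b|)$, which is absorbed for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-coef}]
Decrease $\eps_0$ so that $2\eps_0^2\|A\|\le\pi$, and put $\tau_0=(6d+1)\eps_0$. Write $\tau=(6d+1)\eps$ with $0<\eps\le\eps_0$. Fix $a$ and $n$, and let $K$ be the finite set of indices $k\ne n$ with $a_k\ne0$. Consider
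\[
\psi(t)=e^{\lambda_nt}f_a(t)=\sum_kB^*e^{tE_k}a_k,\qquad E_k=A^*+(\lambda_n-\lambda_k)I .
\]

\smallskip\noindent\textbf{Step 1: the differences.}
For $k\in K$ and $1\le j\le d$, set
\[
h_k=\eps^2(1+\eps|k-n|)^{-4/3},\qquad w_{kj}=h_k(\theta_j+\lambda_n-\lambda_k),
\]
and define, for functions $u$ on $\R$,
\[
(D_{kj}u)(t)=\frac{u(t+h_k)-e^{w_{kj}}u(t)}{1+|e^{w_{kj}}|}.
\]
These operators commute. Let $D$ be their product. The sum of all its steps is
\[
\ell:=d\sum_{k\in K}h_k\le2d\sum_{m\ge1}\eps^2(1+\eps m)^{-4/3}\le2d\eps\int_0^\infty(1+s)^{-4/3}ds=6d\eps .
\]
By the triangle inequality, $\|D_{kj}u\|_{L^2(0,r)}\le\|u\|_{L^2(0,r+h_k)}$ for every $r>0$. Therefore
\begin{equation}\label{upper}
\|D\psi\|_{L^2(0,\eps)}\le\|\psi\|_{L^2(0,\eps+\ell)}\le e^{\lambda_n\tau}\|f_a\|_{L^2(0,\tau)} .
\end{equation}

\smallskip\noindent\textbf{Step 2: only the $n$-th mode survives.}
On a function $t\mapsto B^*e^{tE}b$, the operator $D_{kj}$ acts by multiplying $b$ by the matrix $(e^{h_kE}-e^{w_{kj}}I)/(1+|e^{w_{kj}}|)$. The eigenvalues of $e^{h_kE_k}$, with multiplicity, are $e^{w_{k1}},\dots,e^{w_{kd}}$. By the Cayley--Hamilton theorem, $D_{k1}\cdots D_{kd}$ annihilates the $k$-th term of $\psi$. Since $E_n=A^*$, we are left with
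\begin{equation}\label{survivor}
(D\psi)(t)=B^*e^{tA^*}Ma_n,\qquad M=\prod_{k\in K}\prod_{j=1}^d\frac{e^{h_kA^*}-e^{w_{kj}}I}{1+|e^{w_{kj}}|}.
\end{equation}

\smallskip\noindent\textbf{Step 3: the inverse of $M$.}
Each factor of $M$ has norm at most $e^{h_k\|A\|}$, so $\|M\|\le e^{\ell\|A\|}$. Triangularizing $A^*$, we see that $\det M=\sigma_1\cdots\sigma_d$, where
\[
\sigma_i=\prod_{k\in K}\prod_{j=1}^d\frac{e^{h_k\theta_i}-e^{w_{kj}}}{1+|e^{w_{kj}}|}.
\]
We apply Lemma~\ref{lem-two} with $u=h_k\theta_i$ and $w=w_{kj}$. Here $u-w=h_k(\lambda_k-\lambda_n+\theta_i-\theta_j)$, so $|\operatorname{Im}(u-w)|\le2\eps^2\|A\|\le\pi$. By \eqref{gap},
\[
|u-w|\ge\rho\,h_k(k-n)^2=\rho\,s^2(1+s)^{-4/3},\qquad\text{where } s=\eps|k-n| .
\]
This leads to the function
\[
F(s)=\log\Big(1+\frac{\pi^2(1+s)^{8/3}}{\rho^2s^4}\Big),\qquad s>0 .
\]
It is decreasing. It is also integrable, being $O(|\log s|)$ at $0$ and $O(s^{-4/3})$ at infinity. Each positive value of $|k-n|$ occurs at most twice, so Lemma~\ref{lem-two} yields $\sigma_i\ne0$ and
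\[
\log\frac1{|\sigma_i|}\le\ell\|A\|+\frac d2\sum_{k\in K}F(\eps|k-n|)\le\ell\|A\|+\frac d\eps\int_0^\infty F(s)\,ds .
\]
Since $|\det M|$ is the product of the singular values of $M$, and $\ell\le6d$, we obtain
\begin{equation}\label{inverse}
\|M^{-1}\|\le\frac{\|M\|^{d-1}}{|\det M|}\le e^{C/\eps},
\end{equation}
with $C$ depending only on $A$ and $\rho$.

\smallskip\noindent\textbf{Step 4: conclusion.}
Apply Lemma~\ref{lem-kalman} to $b=Ma_n$. Together with \eqref{upper}, \eqref{survivor} and \eqref{inverse}, it gives
\[
|a_n|\le e^{C/\eps}|Ma_n|\le c^{-1}\eps^{1/2-d}e^{C/\eps}e^{\lambda_n\tau}\|f_a\|_{L^2(0,\tau)} .
\]
As $\eps\le1$ and $\tau=(6d+1)\eps$, this implies \eqref{coef}.
\end{proof}

\begin{remark}
For $T\le\tau_0$, the choice $\tau=\min\{T,\lambda_n^{-1/2}\}$ in \eqref{coef} gives
\[
|a_n|\le e^{C_0/T+(C_0+1)\sqrt{\lambda_n}}\,\|f_a\|_{L^2(0,T)} .
\]
This is the dual form of the bound on biorthogonal families that \cite{AHSS} takes from \cite{BBGO}. We shall not need it.
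\end{remark}

\section{Boundary approximate controllability}\label{sec-approx}

\begin{theorem}\label{thm-approx}
Let $0\le\alpha<1$, $\mu\le\mu(\alpha)$ and $T>0$, and assume \eqref{kalman}. System \eqref{sys} is approximately controllable in $X$ at time $T$ if and only if \eqref{nonres} holds.
\end{theorem}

\begin{proof}
\textbf{Necessary condition.} This is the usual eigenvector obstruction, as in \cite{FGT,AHSS}. Suppose that $\lambda_n-\theta_i=\lambda_k-\theta_j=:\Lambda$ with $n\ne k$. Let $\xi,\eta\in\C^d$ be eigenvectors of $A^*$ for $\theta_i$ and $\theta_j$. If $B\cdot\xi$ were zero, then $(A^mB)\cdot\xi=0$ for all $m$, contrary to \eqref{kalman}. The same applies to $\eta$, so we may assume $B\cdot\xi=B\cdot\eta=1$.

For $y\in X$ with coordinates $(z_m)$, put $L(y)=\xi\cdot z_n-\eta\cdot z_k$. The map $L:X\to\C$ is real-linear and continuous, and it is nonzero because $n\ne k$. By \eqref{ode}, the control cancels in the derivative of $L(y(t))$, which equals $-\Lambda L(y(t))$. Thus
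\begin{equation}\label{invariant}
L(y(T))=e^{-\Lambda T}L(y_0)\qquad\text{for every control } v .
\end{equation}
All states reached from $y_0=0$ lie in the proper closed subspace $\ker L$.

\smallskip\noindent\textbf{Sufficient condition.} By linearity we may take $y_0=0$. Let $y_1\in X$ have finitely many nonzero coordinates $z_n^1$, and put $\tau=\min\{T,\tau_0\}$. By Lemma~\ref{lem-gap} and Theorem~\ref{thm-coef}, inequality \eqref{dual} holds with
\[
R=\sum_ne^{C_0/\tau+\lambda_n\tau}|z_n^1|<\infty .
\]
Hence $y_1$ is reached exactly, by Lemma~\ref{lem-dual}. Such states are dense in $X$.
\end{proof}

\section{Boundary null controllability}\label{sec-null}

\begin{theorem}\label{thm-null}
Let $0\le\alpha<1$ and $\mu\le\mu(\alpha)$, and assume \eqref{kalman} and \eqref{nonres}. There is $C=C(\alpha,\mu,A,B)>0$ such that, for every $T>0$ and every $y_0\in X$, some control $v\in L^2(0,T)$ gives $y(T)=0$ and satisfies
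\begin{equation}\label{cost}
\|v\|_{L^2(0,T)}\le Ce^{C/T}\|y_0\|_X .
\end{equation}
If \eqref{nonres} fails, system \eqref{sys} is not null controllable at any time.
\end{theorem}

\begin{proof}
Suppose first that $T\le2\tau_0$. By Lemma~\ref{lem-gap}, we can apply Theorem~\ref{thm-coef} with $\tau=T/2$. Since $\|e^{TA_n}\|\le e^{T\|A\|-\lambda_nT}$, we get for every $a$
\[
\Big|\sum_na_n\cdot e^{TA_n}z_n^0\Big|\le e^{2C_0/T+T\|A\|}\Big(\sum_ne^{-\lambda_nT/2}|z_n^0|\Big)\|f_a\|_{L^2(0,T)} .
\]
The Cauchy--Schwarz inequality, the bound $e^{-\lambda_nT}\le1/(\lambda_nT)$ and \eqref{norm} give
\[
\sum_ne^{-\lambda_nT/2}|z_n^0|\le\Big(\frac1{2\kappa T}\sum_n\frac1{\lambda_n}\Big)^{1/2}\|y_0\|_X .
\]
So \eqref{dual} holds with $y_1=0$ and $R=Ce^{C/T}\|y_0\|_X$, and Lemma~\ref{lem-dual} provides the control.

If $T>2\tau_0$, take the control just obtained on $(0,2\tau_0)$ and extend it by zero. By \eqref{ode}, the state stays at $0$ after time $2\tau_0$. The norm of this control is at most a fixed multiple of $\|y_0\|_X$, so \eqref{cost} holds after enlarging $C$.

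Finally, if \eqref{nonres} fails, \eqref{invariant} shows that no $y_0$ with $L(y_0)\ne0$ can be driven to $0$.
\end{proof}

\end{document}
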